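# DEGREE AND REGULARIZATION ENTER ADDITIVELY IN THE GENERALIZATION ERROR OF COORDINATE KERNEL POLYNOMIAL REGRESSION

Claude

*Autonomous unpublished manuscript*

**Abstract.** Coordinate kernel polynomial regression learns the $d$th power of a convex combination of $p$ kernels. For normalized kernels and ridge parameter $\gamma$, existing high dimensional guarantees require a sample of size $\gamma^{-1}d\log p$ or more. We show that, once the predictions are truncated to the range of the response, $(\gamma^{-1}+d)\log p$ observations suffice up to logarithmic factors. Only boundedness of the kernels and the response is assumed. A minimax lower bound shows that the new rate is optimal up to logarithms and that one logarithmic factor is necessary. It also shows that the product $\gamma^{-1}d$ is unavoidable when each interactive component has a weight of its own.

*Key words and phrases.* Coordinate kernel polynomial, kernel learning, Rademacher complexity, generalization, minimax rate.

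## 1. Introduction

A regression model with multiway interactions must choose among a very large number of components. With $p$ predictors there are up to $p^d$ products of order $d$, so both computation and estimation become harder as $d$ grows. A natural remedy is to tie the weights of the components together.

Guo, Li and Wu [6] do this with the kernel $(\sum_\ell w_\ell K_\ell)^d$, a polynomial combination in the sense of [3] with only $p$ parameters. Their method is called coordinate kernel polynomial regression (CKPR). For $m$ observations, normalized kernels and ridge parameter $\gamma\le 1$, their main theorem bounds the generalization gap by a multiple of $\gamma^{-1}\sqrt{d\log p/m}$. If the output is truncated, the theorem of Cortes, Mohri and Rostamizadeh [4] improves this to $\sqrt{\gamma^{-1}d\log p/m}$. Both arguments pass to the convex hull of all $p^d$ product kernels. They therefore cannot tell whether tying the weights has any statistical benefit.

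We prove that it does. Up to logarithmic factors, the generalization gap of the truncated estimator is at most
$$\sqrt{\frac{(\gamma^{-1}+d)\log p}{m}}.$$
Interactions of order up to $1/\gamma$ thus cost only logarithmic factors more than an additive model. This is false for the convex hull.

Section 2 recalls the algorithm and Section 3 reviews related bounds. The upper bounds are stated in Section 4 and the lower bounds in Section 5. The main proofs are in the appendices. Throughout, $C$ and $c$ denote positive absolute constants that may change from line to line, and $\asymp$ denotes equality up to such constants.

## 2. Coordinate Kernel Polynomial Regression

**2.1. The two estimators.** Let $(\mathbf x_i,y_i)$, $1\le i\le m$, be independent copies of $(\mathbf x,y)$, where $|y|\le M$. Let $K_1,\dots,K_p$ be Mercer kernels, with $K_\ell$ acting on the $\ell$th coordinate, and assume $0<\kappa=\sup_{\ell,x}K_\ell(x,x)<\infty$. For $\boldsymbol\omega=(w_1,\dots,w_p)\ge\mathbf 0$ put
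$$K_{\boldsymbol\omega}(\mathbf x,\mathbf t)=\Big(\sum_{\ell=1}^pw_\ell K_\ell(x_\ell,t_\ell)\Big)^d .$$
Write $\Delta$ for the probability simplex in $\mathbb R^p$, and set
$$\mathrm{er}(f)=\mathbb E(y-f(\mathbf x))^2,\qquad \mathrm{er}_m(f)=\frac1m\sum_{i=1}^m(y_i-f(\mathbf x_i))^2 .$$

The first estimator of [6], $\hat f_{\lambda,\mu}$, minimizes $\mathrm{er}_m(f)+\lambda\|f\|^2_{K_{\boldsymbol\omega}}+\mu\sum_\ell w_\ell$ over $\boldsymbol\omega\ge\mathbf 0$ and $f\in\mathcal H_{K_{\boldsymbol\omega}}$. The refined estimator $\hat f_{\tilde\lambda,\gamma}$ first learns $\boldsymbol\omega\in\Delta$ using a parameter $\tilde\lambda$, and then minimizes $\mathrm{er}_m(f)+\gamma\|f\|^2_{K_{\boldsymbol\omega}}$. Our results for it hold however $\boldsymbol\omega$ is chosen from the data.

**2.2. Hypothesis classes.** Define
$$\mathcal F_R=\bigcup_{\boldsymbol\omega\in\Delta}\big\{f\in\mathcal H_{K_{\boldsymbol\omega}}:\ \kappa^{d/2}\|f\|_{K_{\boldsymbol\omega}}\le R\big\}.$$
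Define $\mathcal F_R^+$ in the same way, with the kernel ranging over all convex combinations of the products $K_{\ell_1}\cdots K_{\ell_d}$. In $\mathcal F_R^+$ every product has a free weight, as in COSSO [9]. We have $\mathcal F_R\subset\mathcal F_R^+$, and all these functions are bounded by $R$.

We use the truncation $\pi_T(t)=\max\{-T,\min\{t,T\}\}$, which is standard in learning theory (see, e.g., [19]). For $T\ge M$ it increases neither $\mathrm{er}$ nor $\mathrm{er}_m$. The empirical Rademacher complexity of a class $\mathcal G$ is
$$\mathcal R_m(\mathcal G)=\mathbb E_\varepsilon\sup_{g\in\mathcal G}\frac1m\sum_{i=1}^m\varepsilon_ig(\mathbf x_i),$$
where the $\varepsilon_i$ are independent uniform signs.

## 3. Connections with Existing Bounds

Consider an estimator in $\mathcal F_{BM}$ with $B\ge1$. For the refined estimator with $\kappa=1$ and $\gamma\le1$, one can take $B^2=1/\gamma$. The argument of [6], based on the Rademacher chaos complexity of [20], gives a gap of order $M^2B^2\sqrt{d\log(2p)/m}$.

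Cortes, Mohri and Rostamizadeh [4] consider the convex combinations of $N$ kernels with diagonal at most one. They show that the union of the corresponding unit balls has Rademacher complexity at most $C\sqrt{\log(2N)/m}$. Taking $N=p^d$ gives
$$\mathcal R_m(\mathcal F_R)\le\mathcal R_m(\mathcal F_R^+)\le CR\sqrt{\frac{d\log(2p)}m}.\tag{1}$$
After truncation this yields a gap of order $M^2\sqrt{B^2d\log(2p)/m}$. To our knowledge, this is the best distribution-free bound available for $p>m$.

Some additive bounds are known. The margin bound of Srebro and Ben-David [17] adds $B^2$ to the pseudo-dimension of the kernel family, but that dimension can be of order $p$ already for $d=1$. In the bound of Maurer, Pontil and Romera-Paredes [12], the logarithm of the number of kernels is multiplied by a largest covariance eigenvalue. This helps when the eigenvalue is small, but leaves the product $B^2d$ in the worst case. Li, Venturi and Xu [8] treat quadratic combinations, under an $\ell_2$ constraint, again by embedding them among the linear combinations of products.

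## 4. Generalization Error Bounds

For $B\ge1$ put
$$L=1+\log\min\{B^2,d\},\qquad \Gamma(B)=\min\big\{B^2d,\ (B^2+d\log(2m))L^3\big\}.$$

**Theorem 4.1.** *Let $B\ge1$ and $T\ge M$. For every sample,*
$$\mathcal R_m(\pi_T\mathcal F_{BT})\le CT\sqrt{\frac{\Gamma(B)\log(2p)}m}.\tag{2}$$
*For $0<\delta<1$, with probability at least $1-\delta$, all $f\in\mathcal F_{BT}$ satisfy*
$$\mathrm{er}(\pi_Tf)\le\mathrm{er}_m(\pi_Tf)+T^2\left(C\sqrt{\frac{\Gamma(B)\log(2p)}m}+4\sqrt{\frac{\log(1/\delta)}{2m}}\right).\tag{3}$$

**Theorem 4.2.** *Let either $\hat f=\hat f_{\tilde\lambda,\gamma}$ and $B^2=\max\{1,\kappa^d/\gamma\}$, or $\hat f=\hat f_{\lambda,\mu}$ and $B^2=\max\{1,(\kappa M^2/\mu)^d/\lambda\}$. With probability at least $1-\delta$,*
$$\mathrm{er}(\pi_M\hat f)\le\mathrm{er}_m(\hat f)+M^2\left(C\sqrt{\frac{\Gamma(B)\log(2p)}m}+4\sqrt{\frac{\log(1/\delta)}{2m}}\right).$$

If $T$ equals the radius of the class, truncation has no effect and $\Gamma(1)\le d$. In this special case (3) gives back the bounds of [6] in the form described in Section 3. The new content is the second entry in the minimum defining $\Gamma$. Table 1 compares the rates.

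| Result | $V$ |
|---|---|
| Guo, Li and Wu [6] | $B^4d$ |
| Bound (1) from [4], with truncation | $B^2d$ |
| Theorem 4.2 | $(B^2+d\log(2m))L^3$ |
| Lower bound for the class (Theorem 5.1) | $(B^2+d)L$ |

Table 1. Rates written as $M^2\sqrt{V\log(2p)/m}$.

For example, let $\kappa=1$, $\gamma=m^{-a}$ and $d=\lceil m^b\rceil$ with $a,b>0$, and let $p$ be polynomial in $m$. The bound of [6] tends to zero when $2a+b<1$, and the bound from [4] when $a+b<1$. Ours tends to zero when $\max\{a,b\}<1$.

The idea of the proof is as follows. Near a sample point $\mathbf z$, a function in $\mathcal H_{K_{\boldsymbol\omega}}$ is the product of the scalar envelope $K_{\boldsymbol\omega}(\cdot,\mathbf z)$ and a function whose effective degree is only $O(L^3)$. The envelope carries the dependence on $d$. Since $\xi\mapsto\pi_1(e^{-\xi}g)$ is $1$-Lipschitz however large $g$ is, the cost of the envelope is not multiplied by $B$.

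## 5. Minimax Lower Bounds

The lower bounds use the linear coordinate kernels from the simulations in [6].

**Theorem 5.1.** *Let $K_\ell(x_\ell,t_\ell)=1+x_\ell t_\ell$ on $\{-1,1\}^p$, and let $B\ge1$ and $d\ge1$. Let $(\mathcal F,V)$ be either*
$$\big(\mathcal F_B,\ (B^2+d)L\big)\qquad\text{or}\qquad\big(\mathcal F_B^+,\ B^2d\big).$$
*Suppose $p\ge m^2\ge4$ and $m\ge CV\log p$. For every estimator $\hat f$ there is a distribution with $y\in\{-1,1\}$ and regression function $f^*\in\pi_1\mathcal F$ such that*
$$\mathbb E\,\mathrm{er}(\hat f)-\mathrm{er}(f^*)\ge c\sqrt{\frac{V\log p}m}.$$

For $B=d=1$ this is the familiar rate of convex aggregation [18]. By symmetrization and contraction, empirical risk minimization over $\pi_1\mathcal F$ has expected excess risk at most $8\,\mathbb E\mathcal R_m(\pi_1\mathcal F)$. So Theorem 5.1 also bounds the worst-case Rademacher complexity from below. This has three consequences.

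First, (2) is optimal up to a factor $L\sqrt{\log(2m)}$, and it would be false without a power of $L$.

Second, tied and free weights have different minimax rates. Take $p=m^2$, $B^2=m^a$ and $d=\lceil m^b\rceil$ with $a+b<1$. The minimax excess risks over $\pi_1\mathcal F_B$ and $\pi_1\mathcal F_B^+$ are, respectively,
$$m^{-(1-\max\{a,b\})/2+o(1)}\qquad\text{and}\qquad m^{-(1-a-b)/2+o(1)}.$$

Third, (2) needs the truncation. Since $\mathcal F_B=B\mathcal F_1$ and $\pi_1\mathcal F_1=\mathcal F_1$, the worst-case order of $\mathcal R_m(\mathcal F_B)$ is $B\sqrt{d\log p/m}$.

## 6. Conclusion and Discussions

Up to logarithms, the degree and the squared norm bound contribute additively to the generalization error of truncated CKPR. With free component weights they contribute multiplicatively. The parametrization of [6], which was motivated by computation, therefore has a statistical advantage too.

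The improvement concerns growing $d$ and $B$, and we have not optimized the constants. If either stays bounded, Theorem 5.1 shows that (1) already has the right order. We have not determined the exact logarithmic factor. The correct power of $L$ in $\Gamma$ lies between one and three, and we do not know whether the factor $\log(2m)$ can be removed.

## Appendix A. Proof of Theorem 4.1 and Theorem 4.2

We first prepare the proof of (2). By scaling, assume $\kappa=T=1$, and write $\pi=\pi_1$. The bound with $B^2d$ follows from (1) and contraction. Put
$$n=\min\{B^2,d\},\qquad r=6\log n,\qquad\Lambda=9r^3 .$$
Since $B^2d\le n(B^2+d)$, we may assume that $n$ exceeds a large absolute constant. In particular,
$$r\ge1,\qquad d\ge n\ge100\Lambda^3,\qquad\Lambda\le CL^3 .$$

Fix the sample, and raise the diagonal entries of each coordinate Gram matrix to one. By the Schur product theorem, this increases the Gram matrix of $K_{\boldsymbol\omega}$ in the positive semidefinite order $\preceq$. It therefore enlarges the set of vectors $(f(\mathbf x_i))_i$.

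Represent the new coordinate Gram matrices by unit vectors $\phi_{\ell i}$, and set
$$u_i=(\sqrt{w_\ell}\,\phi_{\ell i})_{\ell=1}^p,\qquad k_{ij}(\boldsymbol\omega)=\langle u_i,u_j\rangle,\qquad s_{ij}(\boldsymbol\omega)=d(1-|k_{ij}(\boldsymbol\omega)|).$$
It suffices to treat the vectors with entries $f_i=\langle F,u_i^{\otimes d}\rangle$, where $\|F\|\le B$ and $\boldsymbol\omega\in\Delta$. Note that $\sqrt{s_{ij}}=\sqrt{d/2}\,\min_\pm\|u_i\pm u_j\|$ is a pseudometric.

**A.1. Three tools.** The first is Maurey's sampling method [14], which was applied to feature weights in [15].

**Lemma A.1.** *There is a set $\mathcal N\subset\Delta$ with $\log|\mathcal N|\le Cd\Lambda\log(2m)\log(2p)$, and a cover of $\Delta$ by cells $\Delta(\tilde{\boldsymbol\omega})$, $\tilde{\boldsymbol\omega}\in\mathcal N$, such that for all $\boldsymbol\omega\in\Delta(\tilde{\boldsymbol\omega})$ and all $i,j$:*

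*(a) $s_{ij}(\boldsymbol\omega)\ge(2s_{ij}(\tilde{\boldsymbol\omega})-1)/3$;*

*(b) if $t$ is one of the functions $d(1\pm k_{ij})$ and $t(\tilde{\boldsymbol\omega})\le\Lambda$, then $t(\boldsymbol\omega)\le3\Lambda$ and $|t(\boldsymbol\omega)-t(\tilde{\boldsymbol\omega})|\le2$.*

*Proof.* Let $\mathcal N$ consist of the empirical distributions of $N=\lceil15d\Lambda\log(2m)\rceil$ indices, so that $|\mathcal N|\le p^N$. Define $\Delta(\tilde{\boldsymbol\omega})$ by requiring
$$|t(\boldsymbol\omega)-t(\tilde{\boldsymbol\omega})|\le x:=\tfrac12\big(1+t(\boldsymbol\omega)/\Lambda\big)$$
for all $2m^2$ functions $t=d(1\pm k_{ij})$. This condition gives $t(\tilde{\boldsymbol\omega})\le(3t(\boldsymbol\omega)+1)/2$ and $t(\boldsymbol\omega)\le2t(\tilde{\boldsymbol\omega})+1$, and (a) and (b) follow.

Given $\boldsymbol\omega$, draw the $N$ indices independently from $\boldsymbol\omega$. Then $t(\tilde{\boldsymbol\omega})$ is an average of variables in $[0,2d]$ with mean $t(\boldsymbol\omega)$ and variance at most $2dt(\boldsymbol\omega)$. We have $t(\boldsymbol\omega)\le\Lambda x^2$ and $x\le2x^2$. By Bernstein's inequality, the condition for one $t$ fails with probability at most
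$$2\exp\Big(-\frac{Nx^2}{4dt(\boldsymbol\omega)+4dx/3}\Big)\le2e^{-N/(7d\Lambda)}<\frac1{2m^2}.$$
Hence $\boldsymbol\omega$ lies in some cell. □

The second tool is the region growing argument of [1, 7].

**Lemma A.2.** *Fix $\tilde{\boldsymbol\omega}$ and write $\tilde s_{ij}=s_{ij}(\tilde{\boldsymbol\omega})$. Every nonempty $I\subset\{1,\dots,m\}$ contains disjoint sets $A_0,A_1,\dots,A_J$, whose union $A$ has at least $|I|/2$ elements, such that:*

*(a) each $A_a$ with $a\ge1$ contains a point $z_a$ with $\tilde s_{iz_a}\le\Lambda$ for all $i\in A_a$;*

*(b) $\tilde s_{ij}>r$ whenever $i$ and $j$ lie in different sets;*

*(c) for each $i\in A_0$, at most $e^{-r}|I|$ indices $j\in A_0$ satisfy $\tilde s_{ij}\le r$.*

*Proof.* Start with $U=I$. For $z\in U$, let $U_t$ be the closed ball in $U$ with center $z$ and radius $t\sqrt r$ in the pseudometric $\sqrt{\tilde s}$. If some $z$ has $|U_1|>e^{-r}|I|$, take the least integer $t\ge1$ with $|U_{t+1}|\le2|U_t|$. Then $2^{t-1}e^{-r}|I|\le|U_t|\le|I|$, so $t\le3r$.

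Make $U_t$ a new set $A_a$ with center $z$, delete $U_{t+1}$ from $U$, and repeat. When no such $z$ remains, put $A_0=U$. At least half of each deleted set is kept. Properties (a) and (c) hold by construction, and (b) follows from the triangle inequality. □

The third tool is a weighted union bound over countably many matrices, in the spirit of [11]. We write $\|\cdot\|_{\rm F}$ for the Frobenius norm.

**Lemma A.3.** *Let $V_S$ be fixed real square matrices, indexed by finite words $S$ over an alphabet of $p+1$ letters, and let $|S|$ denote the length. There is a random variable $Z\ge1$ with $\mathbb EZ\le C\log(2p)$ such that, for all $S$,*
$$|\varepsilon^\top V_S\varepsilon-\operatorname{tr}V_S|\le Z(|S|+1)\|V_S\|_{\rm F}.$$

*Proof.* The Hanson–Wright inequality [16] gives $\mathbb P(|\varepsilon^\top V\varepsilon-\operatorname{tr}V|>t\|V\|_{\rm F})\le2e^{-ct}$ for $t\ge1$. For the smallest admissible $Z$ and $t\ge C\log(2p)$, it follows that
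$$\mathbb P(Z>t)\le\sum_{j\ge0}2(p+1)^je^{-ct(j+1)}\le4e^{-ct}.$$
Integrating this tail proves the lemma. □

**A.2. The estimate on one cell.**

**Lemma A.4.** *Let $\tilde{\boldsymbol\omega}\in\mathcal N$, and let $I$ and $A$ be as in Lemma A.2. Then*
$$\mathbb E\sup_{\boldsymbol\omega\in\Delta(\tilde{\boldsymbol\omega}),\ \|F\|\le B}\ \sum_{i\in A}\varepsilon_i\pi(f_i)\le C\sqrt{|I|\Lambda(B^2+d)\log(2p)}.$$

*Proof.* For a fixed $i$, replacing every $\phi_{\ell i}$ by $-\phi_{\ell i}$ preserves the cells and the $s_{ij}$, and changes at most the sign of $f_i$. Since $\pi$ is odd, we may assume $k_{iz_a}(\tilde{\boldsymbol\omega})\ge0$ for $i\in A_a$, $a\ge1$.

For such $i$ put $b_{\ell i}=1-\langle\phi_{\ell i},\phi_{\ell z_a}\rangle\in[0,2]$. For $i\in A_0$ put $b_{\ell i}=0$. Define
$$b_i=\sum_\ell w_\ell b_{\ell i},\qquad\tilde b_i=\sum_\ell\tilde w_\ell b_{\ell i},\qquad D_{ij}=\sum_\ell w_\ell b_{\ell i}b_{\ell j}.$$
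By Lemmas A.1(b) and A.2(a), throughout the cell we have
$$0\le db_i\le3\Lambda,\qquad|db_i-d\tilde b_i|\le2,\qquad D_{ii}\le2b_i.\tag{4}$$

*Step 1: removing the envelope.* Put
$$\rho_i=\Big(\frac{1-\tilde b_i}{1-b_i}\Big)^d,\qquad\xi_i=\log\rho_i,\qquad g_i=\rho_if_i .$$
On the range given by (4), $\xi_i$ is a $2$-Lipschitz function of $db_i$, and $|\xi_i|\le4$. On $[-4,4]\times\mathbb R$, the function $\pi(e^{-\xi}g)$ is $e^4$-Lipschitz in $g$. It is $1$-Lipschitz in $\xi$, because its derivative is $-e^{-\xi}g$ where $|e^{-\xi}g|<1$ and zero where $|e^{-\xi}g|>1$. Hence $\pi(f_i)$ is a fixed $C$-Lipschitz function of the pair $(db_i,g_i)$.

Maurer's contraction inequality [10] states that, for $1$-Lipschitz functions $\psi_i$ on $\mathbb R^2$ and any set of sequences $(v_i)$,
$$\mathbb E\sup\sum_i\varepsilon_i\psi_i(v_i)\le\sqrt2\,\mathbb E\sup\sum_i(\varepsilon_{i1}v_{i1}+\varepsilon_{i2}v_{i2}),$$
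where all signs are independent. Applying it and maximizing over $F$, we bound the expectation in the lemma by
$$C\,\mathbb E\sup_{\boldsymbol\omega}\sum_{i\in A}\varepsilon_i\,db_i+CB\Big(\mathbb E\sup_{\boldsymbol\omega}Q\Big)^{1/2},\qquad Q=\sum_{i,j\in A}\varepsilon_i\varepsilon_j\rho_i\rho_jk_{ij}^d.\tag{5}$$

Let $Z_0=\max_\ell|\sum_i\varepsilon_ib_{\ell i}|/(\sum_ib_{\ell i}^2)^{1/2}$, with $0/0=0$. Then $\mathbb EZ_0\le\sqrt{2\log(2p)}$. Jensen's inequality and (4) give
$$\sum_{i\in A}\varepsilon_i\,db_i\le dZ_0\Big(\sum_{i\in A}D_{ii}\Big)^{1/2}\le Z_0\sqrt{6d\Lambda|I|}.\tag{6}$$

Now write $Q=Q_{\rm in}+|A_0|+Q_{\rm out}$. Here $Q_{\rm in}$ sums over the pairs lying in the same $A_a$ with $a\ge1$. The term $|A_0|$ comes from the diagonal of $A_0$. The term $Q_{\rm out}$ sums over the set $O$ of remaining pairs, all of which are off the diagonal.

*Step 2: pairs inside a cluster.* Fix $a\ge1$ and consider matrices indexed by $A_a$. Let
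$$G_{ij}=\sum_\ell w_\ell\langle\phi_{\ell i}-\phi_{\ell z_a},\,\phi_{\ell j}-\phi_{\ell z_a}\rangle,\qquad h_i=\frac1{1-b_i}.$$
Then $G_{ii}=2b_i$, and
$$h_ih_jk_{ij}=1+h_ih_j(G_{ij}-b_ib_j).$$
The matrix $G-bb^\top$ is the Gram matrix of the projections of the $u_i$ onto $u_{z_a}^\perp$, so $0\preceq G-bb^\top\preceq G$. Also $bb^\top\preceq D$ by Jensen's inequality. Writing $\circ$ for entrywise powers, we have $h=\sum_{t\ge0}b^{\circ t}$. The Cauchy–Schwarz inequality with weights $\Lambda^{-t}$ and the Schur product theorem give
$$hh^\top\preceq\frac1{1-1/\Lambda}\sum_{t\ge0}\Lambda^t(bb^\top)^{\circ t}\preceq\frac1{1-1/\Lambda}\sum_{t\ge0}(\Lambda D)^{\circ t}.$$
By the Schur product theorem again, $Q_{\rm in}\le\varepsilon^\top W(\boldsymbol\omega)\varepsilon$, where $W$ is block diagonal over $A_1,\dots,A_J$ with entries
$$W_{ij}(\boldsymbol\omega)=(1-\tilde b_i)^d(1-\tilde b_j)^d\Big(1+\frac{G_{ij}}{1-1/\Lambda}\sum_{t\ge0}(\Lambda D_{ij})^t\Big)^d.$$

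The matrices $G$ and $D$ are linear in $\boldsymbol\omega$ with fixed positive semidefinite coefficients. Therefore
$$W(\boldsymbol\omega)=\sum_Sw_SV_S,$$
where $w_S=w_{\ell_1}\cdots w_{\ell_j}$ for the word $S=(\ell_1,\dots,\ell_j)$, and the matrices $V_S\succeq0$ do not depend on $\boldsymbol\omega$.

We evaluate this series at $\theta\boldsymbol\omega$, where $\theta=e^{1/\Lambda}$. By (4), $\theta\Lambda D_{ii}\le12\Lambda^2/d\le1/\Lambda$. So the diagonal series converge, and
$$W_{ii}(\theta\boldsymbol\omega)\le\exp\big(-2d\tilde b_i+2db_i(1+C/\Lambda)\big)\le C.$$
Since $\|V_S\|_{\rm F}\le\operatorname{tr}V_S$, the matrix series converges absolutely. Lemma A.3 and the inequality $|S|+1\le\Lambda\theta^{|S|}$ now give, throughout the cell,
$$Q_{\rm in}\le2Z\sum_S(|S|+1)w_S\operatorname{tr}V_S\le2Z\Lambda\operatorname{tr}W(\theta\boldsymbol\omega)\le CZ\Lambda|I|.\tag{7}$$

*Step 3: the remaining pairs.* We write $Q_{\rm out}$ as an average of fixed quadratic forms with small Frobenius norm. The envelope is handled by a random product similar to the generalized Poisson estimator of [5].

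Let $\nu$ be a sum of $d$ independent geometric variables on $\{0,1,\dots\}$, each with mean $\Lambda$. Thus
$$\mathbb Ex^\nu=(1-\Lambda(x-1))^{-d}\qquad\text{for }0\le x<1+1/\Lambda.$$
Let $\nu'$ be an independent copy. Form independent words $S_0=(\ell_1,\dots,\ell_{2d})$, $S_1$ and $S_2$ of lengths $2d$, $\nu$ and $\nu'$, with letters drawn independently from $\boldsymbol\omega$. Join them into one word $S$, using the extra letter as a separator. Then $\mathbb E_S(|S|+1)^2\le Cd^2\Lambda^2$.

Define, counting letters with multiplicity,
$$U_{ij}=\prod_{t=1}^d\frac{\langle\phi_{\ell_{2t-1}i},\phi_{\ell_{2t-1}j}\rangle+\langle\phi_{\ell_{2t}i},\phi_{\ell_{2t}j}\rangle}2,\qquad X_i=(1-\tilde b_i)^d\prod_{\ell\in S_1}\Big(1+\frac{b_{\ell i}}\Lambda\Big),$$
and define $X_i'$ from $S_2$ in the same way. Then
$$\mathbb E_SU_{ij}=k_{ij}^d,\qquad\mathbb E_SU_{ij}^2\le\Big(\frac{1+k_{ij}^2}2\Big)^d\le e^{-s_{ij}(\boldsymbol\omega)/2}.$$
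The generating function of $\nu$ gives $\mathbb E_SX_i=\rho_i$. Together with (4) and $d\ge100\Lambda^3$, it also gives
$$\mathbb E_SX_i^2=\frac{(1-\tilde b_i)^{2d}}{(1-2b_i-D_{ii}/\Lambda)^d}\le\exp\big(-2d\tilde b_i+2db_i(1+1/\Lambda)+Cdb_i^2\big)\le C.$$

Let $V_S'$ have entries $U_{ij}X_iX_j'$ on $O$ and zero elsewhere. These matrices have trace zero, and they do not depend on $\boldsymbol\omega$, which affects only the law of $S$. By independence, $Q_{\rm out}=\mathbb E_S\,\varepsilon^\top V_S'\varepsilon$. Let $Z'$ be the variable given by Lemma A.3 for this family. The Cauchy–Schwarz inequality gives
$$Q_{\rm out}\le Z'\,\mathbb E_S\big[(|S|+1)\|V_S'\|_{\rm F}\big]\le CZ'd\Lambda\Big(\sum_{(i,j)\in O}e^{-s_{ij}(\boldsymbol\omega)/2}\Big)^{1/2}.$$
By Lemma A.2(b,c), at most $e^{-r}|I|^2$ pairs in $O$ have $\tilde s_{ij}\le r$. By Lemma A.1(a), all other pairs have $s_{ij}(\boldsymbol\omega)\ge(2r-1)/3$. The last sum is therefore at most $3e^{-r/3}|I|^2=3|I|^2/n^2$, and
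$$Q_{\rm out}\le CZ'\Lambda|I|\,d/n.\tag{8}$$

Since $d/n\ge1$, (7) and (8) yield $\mathbb E\sup_{\boldsymbol\omega}Q\le C\Lambda|I|(d/n)\log(2p)$. Finally, $B^2d/n=\max\{B^2,d\}$. Substituting these facts and (6) into (5) proves the lemma. □

**A.3. Completion of the proofs.**

*Proof of Theorem 4.1.* Fix $\tilde{\boldsymbol\omega}\in\mathcal N$. Apply Lemma A.2 to $I_0=\{1,\dots,m\}$, then to $I_1=I_0\setminus A$, and so on until no index is left. We have $|I_t|\le2^{-t}m$, and the resulting partition depends only on $\tilde{\boldsymbol\omega}$ and the sample. Put
$$Y_{\tilde{\boldsymbol\omega}}=\sup_{\boldsymbol\omega\in\Delta(\tilde{\boldsymbol\omega}),\ \|F\|\le B}\ \sum_{i=1}^m\varepsilon_i\pi(f_i).$$
Summing the bounds of Lemma A.4 over the partition gives
$$\mathbb EY_{\tilde{\boldsymbol\omega}}\le C\sqrt{m\Lambda(B^2+d)\log(2p)}.$$

We combine the cells by concentration, as in [12]. Changing one sign changes $Y_{\tilde{\boldsymbol\omega}}$ by at most $2$, whatever the value of $B$. The bounded differences inequality [13] gives $\mathbb Ee^{t(Y_{\tilde{\boldsymbol\omega}}-\mathbb EY_{\tilde{\boldsymbol\omega}})}\le e^{mt^2/2}$. Hence
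$$\mathbb E\max_{\tilde{\boldsymbol\omega}}Y_{\tilde{\boldsymbol\omega}}\le\max_{\tilde{\boldsymbol\omega}}\mathbb EY_{\tilde{\boldsymbol\omega}}+\sqrt{2m\log|\mathcal N|}\le C\sqrt{m\Lambda(B^2+d\log(2m))\log(2p)}.$$
As $\Lambda\le CL^3$, this proves (2).

For general $T\ge M$, the loss $(y-t)^2$ takes values in $[0,4T^2]$ and is $4T$-Lipschitz for $t\in[-T,T]$. Symmetrization and contraction [2] give
$$\mathbb E\sup_{f\in\mathcal F_{BT}}\big(\mathrm{er}(\pi_Tf)-\mathrm{er}_m(\pi_Tf)\big)\le8T\,\mathbb E\mathcal R_m(\pi_T\mathcal F_{BT}).$$
One observation changes the supremum by at most $4T^2/m$. The bounded differences inequality then gives (3). □

*Proof of Theorem 4.2.* Comparison with the zero function gives $\gamma\|\hat f_{\tilde\lambda,\gamma}\|^2_{K_{\boldsymbol\omega}}\le M^2$. For $\hat f_{\lambda,\mu}$ it gives $\lambda\|\hat f\|^2_{K_{\boldsymbol\omega}}\le M^2$ and $\sigma:=\sum_\ell w_\ell\le M^2/\mu$. If $\sigma=0$ then $\hat f=0$, and otherwise $\|\hat f\|^2_{K_{\boldsymbol\omega/\sigma}}=\sigma^d\|\hat f\|^2_{K_{\boldsymbol\omega}}$. In every case $\hat f\in\mathcal F_{BM}$. Apply (3) with $T=M$, and use $\mathrm{er}_m(\pi_M\hat f)\le\mathrm{er}_m(\hat f)$. □

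## Appendix B. Proof of Theorem 5.1

The auxiliary notation here is independent of Appendix A. After division by $\kappa=2$, the coordinate kernels become $K_\ell(x_\ell,t_\ell)=\mathbf 1\{x_\ell=t_\ell\}$.

**B.1. The design.** Let $q=\lfloor\frac12\log_2p\rfloor$. Let $k$ be a power of two, and let $H$ be a $k\times k$ Hadamard matrix. We use $N$ groups of coordinates, divided into $J$ families of equal size. The coordinates of group $a$ are labeled $(a,j,\zeta)$, where $1\le j\le k$ and $\zeta\in\{-1,1\}^q$. The parameters chosen below satisfy $Nk2^q<p$. All unused coordinates are set to $1$.

Let $\mathbf t_0$ be the all-ones vector. For $1\le v\le J$, let $\mathbf t_v$ equal $-1$ on family $v$ and $1$ elsewhere. For a group $a$ in family $v$, and for $1\le i\le k$ and $1\le b\le q$, obtain $\mathbf x(a,i,b)$ from $\mathbf t_v$ by flipping the coordinates $(a,j,\zeta)$ with $H_{ij}\zeta_b=-1$. These $Nkq$ points are distinct. Let $\mathbf x$ be uniform on them, and write $\|\cdot\|$ for the corresponding $L^2$ norm.

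For $\eta\in\{-1,1\}^{N\times k\times q}$, let $K^\eta$ be the kernel $K_{\boldsymbol\omega}$ with $\boldsymbol\omega$ uniform on the $Nk$ coordinates $(a,j,\eta_{aj\cdot})$. Define
$$z_\eta(\mathbf x(a,i,b))=\frac1{\sqrt k}\sum_{j=1}^kH_{ij}\eta_{ajb}.$$
The coordinates flipped at a design point have total weight
$$u=u_0(1-z_\eta/\sqrt k)\in[0,2u_0],\qquad u_0=\frac1{2N}.$$
At a design point of family $v$, and for $v'\notin\{0,v\}$,
$$K^\eta(\cdot,\mathbf t_v)=(1-u)^d,\quad K^\eta(\cdot,\mathbf t_{v'})=\Big(1-\frac2J+u\Big)^d,\quad K^\eta(\cdot,\mathbf t_0)=\Big(1-\frac1J+u\Big)^d.$$

**B.2. The regression functions.** We construct $f_\eta\in\mathcal F$ that equals $h(u)$ on the design, where $h$, $N$ and $J$ depend on neither $\eta$ nor $k$. With $\alpha=|h'(u_0)|$, we require
$$|h(u_0)|\le\tfrac12,\qquad\alpha^2/N\asymp V,\qquad N\le CV,\tag{9}$$
$$|h''(u)|\le C\alpha^2\quad\text{for }u\in[0,2u_0]\text{ with }|u-u_0|\le1/\alpha.\tag{10}$$
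Let $d_0$ be a large absolute constant. The first three cases concern $\mathcal F=\mathcal F_B$.

*Case 1: $B^2\le d$.* Take $J=1$ and $N=\lceil2d/L\rceil\ge2$. Then $(1-u_0)^d\ge2^{-d/N}\ge2^{-L/2}\ge1/(2B)$. Hence
$$f_\eta=\frac{K^\eta(\cdot,\mathbf t_1)}{2(1-u_0)^d}$$
has norm at most $B$. Here $h(u_0)=1/2$, $\alpha\asymp d$ and $\alpha^2/N\asymp dL$. On the range in (10) we have $|h''|\le Cd^2$.

*Case 2: $B^2>d\ge d_0$.* Let $J$ be the largest integer with $J\log J\le2d$. Then $\log J\le2d/J\le\log J+2$, so $J\le d$ and $d/J\asymp L$. Take $N=J\lceil d/J\rceil\in[d,2d]$, so that $u\le1/d$. Set
$$h_1=(1-u)^d,\qquad h_2=(J-1)\Big(1-\frac2J+u\Big)^d,\qquad h_3=\sqrt J\Big(1-\frac1J+u\Big)^d.$$
As $d\to\infty$ we have $d/J^2\to0$. Uniformly on $[0,2u_0]$, it follows that $h_i\asymp1$ and $|h_i''|\le Cd^2$. Moreover, $h_1'=-(1+o(1))dh_1$ and $h_i'=(1+o(1))dh_i$ for $i=2,3$.

Let $\chi=(h_1(u_0)+h_2(u_0))/h_3(u_0)\asymp1$ and $\sigma=B/((\sqrt2+\chi)\sqrt J)\ge c$. Define
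$$f_\eta=\sigma\Big(\sum_{v=1}^JK^\eta(\cdot,\mathbf t_v)-\chi\sqrt J\,K^\eta(\cdot,\mathbf t_0)\Big).$$
The sum over $v$ has squared norm $J+J(J-1)(1-2/J)^d\le2J$, so $f_\eta\in\mathcal F_B$.

Here $h=\sigma(h_1+h_2-\chi h_3)$. Thus $h(u_0)=0$ and $h'(u_0)=-\sigma d(2h_1(u_0)+o(1))$. For $d_0$ large enough we get $\alpha\asymp\sigma d$, $|h''|\le C\sigma d^2\le C\alpha^2$, and $\alpha^2/N\asymp B^2d/J\asymp B^2L$.

*Case 3: $B^2>d$ and $d<d_0$.* Take $J=N=1$ and $f_\eta=\frac B2(K^\eta(\cdot,\mathbf t_1)-K^\eta(\cdot,\mathbf t_0))$. Then $h(u)=\frac B2((1-u)^d-u^d)$. So $h(u_0)=0$, $\alpha\asymp B$ and $|h''|\le CB$, while $V\asymp B^2$.

*Case 4: $\mathcal F=\mathcal F_B^+$.* Take $J=1$ and $N=d$. Each function
$$P_j=\prod_{a=1}^dK_{(a,j,\eta_{aj\cdot})}(\cdot,\mathbf t_1)$$
has norm one in the space of its product kernel. The same holds for $P_0=K_\ell(\cdot,\mathbf t_1)^d$ with $\ell$ unused, and $P_0=1$ on the design. Put
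$$f_\eta=\frac B{2k}\sum_{j=1}^kP_j-\frac B4P_0 .$$
The absolute values of the coefficients sum to $3B/4$. Choosing kernel weights proportional to them shows that $f_\eta\in\mathcal F_B^+$. Here $h(u)=\frac B4(1-2du)$ and $\alpha^2/N=B^2d/4$.

Thus (9) and (10) hold in all four cases.

**B.3. The information bound.** Put $h_0=h(u_0)$ and $\beta=-h'(u_0)u_0/\sqrt k$. Then $h'(u_0)(u-u_0)=\beta z_\eta$ and $\beta^2\asymp V/(Nk)$. On the design,
$$|\pi_1f_\eta-h_0-\beta z_\eta|\le C\beta^2z_\eta^2,\qquad|\pi_1f_\eta-h_0|\le C|\beta z_\eta|.\tag{11}$$
Indeed, if $|\beta z_\eta|$ is below a small constant, Taylor's formula and (10) show that no truncation occurs and give both bounds. Otherwise they follow from $|\pi_1f_\eta-h_0|\le2$.

Draw $\eta$ uniformly, and let $y\in\{-1,1\}$ have regression function $\pi_1f_\eta$. Compare this law with the one whose regression function is the constant $h_0$. The Kullback–Leibler divergence is at most the $\chi^2$ divergence, which equals $\|\pi_1f_\eta-h_0\|^2/(1-h_0^2)$. Since $\|z_\eta\|=1$, this is at most $C\beta^2$. Hence the mutual information between $\eta$ and the sample $\mathcal D$ satisfies
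$$I(\eta;\mathcal D)\le Cm\beta^2\le\frac{CmV}{Nk}.$$

Let $k$ be the least power of two with $Nk\ge C_1\sqrt{mV/q}$, where $C_1$ is a large absolute constant. Then $I(\eta;\mathcal D)\le Nkq/4$. Since $N\le CV$ and $m\ge Vq$, we also have $Nk\le2C_1\sqrt{mV/q}$. Therefore
$$\beta^2\asymp\sqrt{Vq/m}.$$
If the constant in the hypothesis $m\ge CV\log p$ is large enough, then $|\beta|$ is as small as we wish and $Nk<m$. The latter gives $Nk2^q<m\sqrt p\le p$, as the design requires.

The entries $\eta_e$ of $\eta$ are independent. Together with Pinsker's inequality, this gives
$$\frac12\sum_e\mathbb E\big(\mathbb E[\eta_e\mid\mathcal D]\big)^2\le\sum_eI(\eta_e;\mathcal D)\le I(\eta;\mathcal D)\le\frac{Nkq}4.$$
So every real-valued estimator of $\eta$ has mean squared error at least $1/2$, averaged over the entries.

The map $\eta\mapsto z_\eta$ extends to a linear bijection from $\mathbb R^{Nkq}$ onto the functions on the design, with $\|z_\eta\|^2=\sum_e\eta_e^2/(Nkq)$. Consequently, every estimator $\hat f$ satisfies
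$$\mathbb E\|\hat f-h_0-\beta z_\eta\|^2\ge\beta^2/2.$$
At each design point $\mathbb E_\eta z_\eta^4\le3$. By (11) and the triangle inequality,
$$\big(\mathbb E\|\hat f-\pi_1f_\eta\|^2\big)^{1/2}\ge\frac{|\beta|}{\sqrt2}-C\beta^2\ge\frac{|\beta|}2.$$
Finally, $\mathrm{er}(\hat f)-\mathrm{er}(\pi_1f_\eta)=\|\hat f-\pi_1f_\eta\|^2$. Hence for some $\eta$ the expected excess risk is at least $\beta^2/4\ge c\sqrt{V\log p/m}$. □
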